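# Order-Independent Scientific Inquiry Has No Borel Universal Method, and Its Feasibility Is $\Sigma^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osherson, Stob and Weinstein showed that one machine can extend a first-order theory by a true, ampliative hypothesis whenever any scientist can. They also asserted that the hypothesis can be made independent of how the data are presented. We refute the second assertion and determine what such independence costs. In a fixed finite relational language, every $\Pi^1_1$ class $Y$ yields a single axiom that an oracle $D$ can extend order-independently just in case $D'$ computes a member of $Y$. Hence the feasibility of order-independent inquiry from one axiom is $\Sigma^1_2$-complete, whereas we show ordinary feasibility to be $\Pi^1_1$-complete. For arbitrary theories in this language, no universal order-independent method is Borel, and a universally measurable one exists if and only if all $\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable.

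**Keywords.** Inductive inference, order independence, first-order logic, analytical hierarchy, scientific methodology

## 1. Introduction

This paper determines what it takes to make the outcome of inquiry independent of the way the evidence arrives. The setting is the paradigm of Osherson, Stob and Weinstein (1990, 1992); we call the later paper OSW. A scientist knows a first-order theory $T$, examines the atomic facts of an unknown model of $T$, and must settle on a true sentence that goes beyond $T$ and these facts. OSW establish that a single oracle machine succeeds whenever any scientist does. They then consider a further demand, which any method with a claim to objectivity might be expected to meet.

(1) Two investigators who follow the method in the same world should end with the same hypothesis, however they name the objects and in whatever order they meet the facts.

Success that satisfies (1) is called *uniform*, or *order-independent*. According to Corollaries 21 and 23 of OSW, the demand costs nothing. Those corollaries are false, although the main theorem of OSW stands. A short example shows that some solvable problems have no uniform solution. The substantial question concerns the problems that do have one. Is there a universal method for them? And, to take up the question with which OSW close, can the feasibility of inquiry be assessed in advance?

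We answer both questions for a fixed finite relational language. The central result, Theorem (15), encodes an arbitrary $\Pi^1_1$ class into the task of uniformly extending a single axiom. It applies when the scientist may conjecture any sentence at all, and also when only two fixed hypotheses are allowed. The construction has the following consequences.

- The uniformly extendable axioms form a $\Sigma^1_2$-complete set. This is the greatest complexity that the definition permits.
- Every such axiom is uniformly extended by a $\Delta^1_2$ scientist, but no one $\Delta^1_2$ oracle serves for all of them.
- For arbitrary theories, no universal uniform method is Borel. The existence of a universally measurable one is independent of ZFC, if ZFC is consistent.

All the axioms used in Theorem (15) are extended, in the ordinary sense, by one computable scientist. So the difficulty is due entirely to (1).

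Earlier results point the other way. In the numerical paradigms, order independence is no restriction (Blum & Blum, 1975; Fulk, 1990). Learnable finite families of computable structures may require an oracle, but $\emptyset'$ suffices (Bazhenov & San Mauro, 2021). The closest complexity result known to us is due to Rossegger, Slaman and Steifer (2024). They show that learnability of Borel equivalence relations is $\Pi^1_1$-complete in the codes, and that hyperarithmetical learners suffice for learnable $\Delta^1_1$ relations. Independence from ZFC was found in a different, statistical paradigm by Ben-David et al. (2019). Outside learning theory, completeness at the second projective level is known for Borel colorings (Todorčević & Vidnyánszky, 2021) and for connectedness (Debs & Saint Raymond, 2020). The latter result suggested our use of cuts in the unit interval.

Section 2 reviews the paradigm and gives the counterexample. Section 3 constructs a family of theories, and Section 4 proves the main theorem and its corollaries. Section 5 treats the feasibility of ordinary extension, and Section 6 concludes.

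## 2. The paradigm

### 2.1. Preliminaries

The language $\mathcal L$ is first-order with identity. Its vocabulary consists of the finitely many relation symbols used in Sections 3 and 5. Each theory we construct tacitly declares empty the symbols that it does not use. The set of sentences is $\mathcal L_{sen}$, and $N=\{0,1,2,\dots\}$. All structures are countable, and $Th_\exists(\mathcal S)$ is the set of existential sentences true in $\mathcal S$.

We write $\mathcal S\preceq\mathcal U$ if $\mathcal S$ is a substructure of $\mathcal U$ and every finite substructure of $\mathcal U$ embeds in $\mathcal S$ by a map fixing its points in $\mathcal S$. Equivalently, the two structures satisfy the same existential formulas with parameters from $\mathcal S$. Agreement on sentences of quantifier rank $m$ is written $\equiv_m$. We use two standard facts (Hodges, 1993).

(2) FACTS:

- (a) If $\mathcal U\models Th_\exists(\mathcal S)$, then $\mathcal S$ embeds in an elementary extension of $\mathcal U$.
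- (b) Every model of a $\forall\exists$ sentence $\beta$ extends to a model $\mathcal A$ of $\beta$ that is *existentially closed*: $\mathcal A\preceq\mathcal B$ whenever $\mathcal A\subseteq\mathcal B\models\beta$.

The Turing jump of $D$ is $D'$. Lightface classes such as $\Sigma^1_2$ are effective, and boldface ones allow real parameters. For the descriptive set theory used below, see Moschovakis (2009).

### 2.2. Scientists and success

A *basic* formula is an atomic formula or its negation. To obtain an *environment for* $\mathcal S$, map the variables onto $\mathcal S$ and list, in any order and with any repetitions, the basic formulas true under this assignment. A *scientist* is a partial function $\Psi$ from finite sequences of basic formulas to $\mathcal L_{sen}$. It *converges* to $\theta$ on an environment if its value is $\theta$ on all but finitely many initial segments.

(3) DEFINITION (OSW): Let $T,\mathbf P\subseteq\mathcal L_{sen}$.

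- (a) A sentence $\theta$ is *interesting* in a model $\mathcal S$ of $T$ if $\theta\in\mathbf P$, $\mathcal S\models\theta$, and $T\cup Th_\exists(\mathcal S)\not\models\theta$.
- (b) $\Psi$ **P**-*extends* $T$ if, on each environment for each model $\mathcal S$ of $T$, it converges to a sentence that is interesting in $\mathcal S$.
- (c) $\Psi$ does so *uniformly* if, in addition, this sentence depends only on $\mathcal S$. We then denote it by $\Psi[\mathcal S]$.

A theory is (uniformly) **P**-*extendable* if some scientist (uniformly) **P**-extends it. We omit **P** when it is $\mathcal L_{sen}$, and we identify an axiom $\tau$ with the theory $\{\tau\}$.

### 2.3. Locking

The next lemma is a form of the locking argument of Blum and Blum (1975). For first-order versions, see Martin and Osherson (1998).

(4) LEMMA: Suppose that $\Psi$ converges on every environment for $\mathcal S$. Then there is $\theta$ such that, whenever $\mathcal S\preceq\mathcal U$, $\Psi$ converges to $\theta$ on some environment for $\mathcal U$.

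*Proof.* A *fragment* is a finite sequence $\sigma$ of basic formulas together with an assignment $g$ to its variables that satisfies it in $\mathcal S$. Call it *locking* if $\Psi(\sigma)$ is defined and $\Psi(\sigma')=\Psi(\sigma)$ for every fragment $(\sigma',g')$ extending it.

Suppose that no fragment is locking. Build a chain of fragments as follows. At stage $k$, first pass to an extension on which $\Psi$ is undefined or changes its value. Then assign the $k$th variable, name the $k$th element of $\mathcal S$, and list all true basic formulas in the variables assigned so far. The result is an environment for $\mathcal S$ on which $\Psi$ does not converge, a contradiction.

So let $(\sigma,g)$ be locking, and put $\theta=\Psi(\sigma)$. Given $\mathcal U\succeq\mathcal S$, extend $g$ to an assignment onto $\mathcal U$, and take an associated environment that begins with $\sigma$. Each longer initial segment is satisfied by an extension of $g$ in $\mathcal U$, hence by one in $\mathcal S$. So $\Psi$ has value $\theta$ on it. ∎

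We shall use the following consequence repeatedly.

(5) If $\Psi$ uniformly **P**-extends $T$, and $\mathcal S\preceq\mathcal U$ are models of $T$, then $\Psi[\mathcal S]=\Psi[\mathcal U]$.

### 2.4. An example

(6) EXAMPLE: Let $T$ be the theory of linear orders with at least one endpoint. It is extendable (OSW, Example 14), but it is not uniformly **P**-extendable for any **P**.

To see this, suppose that $\Psi$ succeeds uniformly. Let $\mathcal I$ and $\mathcal J$ be the rational intervals $[0,1)$ and $(0,1]$. Both are $\preceq$ the rational interval $[0,1]$, so $\Psi[\mathcal I]=\Psi[\mathcal J]$. By compactness, an infinite order with a first point has an elementary extension containing a copy of $\mathcal I$ that starts at that point. This copy is $\preceq$ the extension. The same holds for last points and $\mathcal J$.

By (5), the sentence $\Psi[\mathcal I]$ is therefore true in every infinite model of $T$. So it follows from $T\cup Th_\exists(\mathcal I)$, and is not interesting in $\mathcal I$.

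The machine of OSW fails to be uniform because it tests formulas with free variables. Which formula is the first to survive depends on how the objects are named.

## 3. A family of theories

We first convert a $\Pi^1_1$ class into a problem about classifying binary sequences in the limit. We then express that problem by first-order axioms.

### 3.1. Linkages

In this section and the next, a *tree* is a nonempty set $R$ of pairs $(s,u)\in 2^{<N}\times N^{<N}$ of equal length, closed under restriction. Put
$$Y_R=\{y\in2^N : \text{no } u\in N^N \text{ has } (y|n,u|n)\in R \text{ for all } n\}.$$
Every $\Pi^1_1$ subclass of $2^N$ is $Y_R$ for a recursive $R$, which can be found effectively from a definition of the class.

(7) DEFINITION:

- (a) A *linkage* is a sequence $\Lambda=(a_n,b_n)_{n\in N}$ of pairs of eventually zero members of $2^N$.
- (b) A *rule* is a function $h:2^{<N}\to\{0,1\}$ such that $\hat h(x)=\lim_t h(x|t)$ exists for every $x\in2^N$, and $\hat h(x)=j$ whenever $x$ begins with $jj$.
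- (c) A rule $h$ *solves* $\Lambda$ if $\hat h(a_n)=\hat h(b_n)$ for all $n$.

(8) LEMMA: From a tree $R$ one can uniformly compute a linkage $\Lambda_R$ with the following properties.

- (a) One fixed procedure computes a member of $Y_R$ from $h'$ whenever $h$ solves $\Lambda_R$.
- (b) If $D$ computes $R$, and $D'$ computes a member of $Y_R$, then $D$ computes a solution of $\Lambda_R$.

*Proof.* For a binary string $s$, let $I(s)=[l(s),r(s)]$ be the interval of length $2^{-|s|}$ whose left end has binary expansion $0.s$. Enumerate the dyadic rationals of $[0,1]$ recursively and without repetition. If $d$ is the $k$th of them, put $z_d=10\,0^k1\,0^\infty$.

Let each number recursively code a pair in $\{0,1\}\times N$, with every pair having infinitely many codes. A sequence $\nu=(k_0,\dots,k_{n-1})$ then codes a pair $(s_\nu,u_\nu)$ of strings of length $n$. Call $\nu$ *active* if this pair is in $R$. Put
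$$w_\nu=01\,0^{k_0}1\cdots0^{k_{n-1}}1,\qquad x_\nu=w_\nu0^\infty,\qquad d(\nu)=\begin{cases}l(s_\nu)&n\text{ even},\\ r(s_\nu)&n\text{ odd}.\end{cases}$$
The linkage $\Lambda_R$ lists $(0^\infty,z_0)$, $(110^\infty,z_1)$, and $(x_\nu,z_{d(\nu)})$ for each active $\nu$. For each inactive $\nu$ it lists $(0^\infty,0^\infty)$.

(a) Let $h$ be a solution, and put $v(d)=\hat h(z_d)$. Then $v$ is computable from $h'$, with $v(0)=0$ and $v(1)=1$. By repeated bisection, compute $y\in2^N$ such that
$$v(l(y|n))=0\quad\text{and}\quad v(r(y|n))=1\qquad\text{for all }n.$$

Suppose that $y\notin Y_R$, as witnessed by $u$. We define $\nu_0\subset\nu_1\subset\cdots$ so that $\nu_n$ codes $(y|n,u|n)$, beginning with the empty sequence. Since $\nu_n$ is active, $\hat h(x_{\nu_n})=v(d(\nu_n))=n\bmod2$. Choose a code $k$ for $(y(n),u(n))$ so large that $h(w_{\nu_n}0^k)=n\bmod 2$, and append $k$ to $\nu_n$. Then $h$ has no limit along $\bigcup_nw_{\nu_n}$, a contradiction. So $y\in Y_R$.

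(b) For $y\in 2^N$ and dyadic $d\in[0,1]$, put $v_y(d)=0$ if $d\le l(y|n)$ for some $n$, and $v_y(d)=1$ if $d\ge r(y|n)$ for some $n$. Exactly one case occurs, and it is witnessed by any $n$ for which $2^nd$ is an integer. We have $v_y(0)=0$ and $v_y(1)=1$. Moreover, if $|s|=n$ and $s\ne y|n$, then $v_y$ is constant on $I(s)$, with a value determined by $s$ and $y|n$.

By the limit lemma, there is a uniformly $D$-computable sequence $y_t$ that converges pointwise to some $y\in Y_R$. For a string $w$ of length $t$, define $h(w)$ to be:

- $j$, if $w$ begins with $jj$;
- $v_{y_t}(d)$, if $w$ begins with $10\,0^k1$ and $d$ is the $k$th dyadic rational;
- $v_{y_t}(d(\nu))$, if $w$ begins with $01$ and $\nu$ is the longest active sequence with $w_\nu\subseteq w$;
- $0$ otherwise.

Convergence along $x$ is clear unless $x$ begins with $01$. In that case the active $\nu$ with $w_\nu\subset x$ form a chain. If the chain has a last member $\nu$, the limit is $v_y(d(\nu))$.

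If the chain is infinite, it determines a branch $(y^*,u)$ of $R$. Since $y\in Y_R$, there is $n$ with $y^*|n\neq y|n$. For large $t$ we have $y_t|n=y|n$, and the relevant $d(\nu)$ lies in $I(y^*|n)$. So $h(x|t)$ is again eventually constant.

Thus $h$ is a rule. It satisfies $\hat h(z_d)=v_y(d)$, and $\hat h(x_\nu)=v_y(d(\nu))$ for active $\nu$. So it solves $\Lambda_R$. ∎

### 3.2. Veiled sets

We need to mark elements of a structure so that a marked element can be found in the limit, although no finite body of data rules out further marks. The device is in the spirit of Marker (1989).

(9) DEFINITION: Let $\mathcal A$ be a structure for a finite relational vocabulary, with subsets $\bar V=V_1,\dots,V_k$. The structure $\mathcal A[\bar V]$ consists of $\mathcal A$, called its *core*, together with a *fiber*
$$\{(a,i,q): q\in\mathbb Q,\text{ and } q>0\text{ or }(q=0\text{ and }a\in V_i)\}$$
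for each $a\in\mathcal A$ and $i\le k$. A unary predicate marks the core. The relation $Fib_i(z,a)$ says that $z$ lies in the $i$th fiber of $a$, and $\lhd$ orders each fiber by $q$.

So $a\in V_i$ just in case the $i$th fiber of $a$ has a first point. By Cantor's theorem on dense orders, one sentence axiomatizes the structures of this form. Any first-order statement about $(\mathcal A,\bar V)$ translates into one about $\mathcal A[\bar V]$.

(10) LEMMA:

- (a) If $\mathcal A\preceq\mathcal B$ and $V_i\subseteq V_i'$ for each $i$, then $\mathcal A[\bar V]\preceq\mathcal B[\bar V']$. In particular, $Th_\exists(\mathcal A[\bar V])$ does not depend on $\bar V$.
- (b) If $(\mathcal A,\bar V)\equiv_m(\mathcal B,\bar V')$, then $\mathcal A[\bar V]\equiv_m\mathcal B[\bar V']$.
- (c) A computable procedure converges, on any environment for any $\mathcal A[\bar V]$ with $V_i\neq\emptyset$, to a variable naming a member of $V_i$.

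*Proof.* (a) Take a finite subset of $\mathcal B[\bar V']$, enlarged to contain $b$ whenever it contains some $(b,i,q)$. Embed its core part in $\mathcal A$ by a map $f$ that fixes points of $\mathcal A$. Send $(b,i,q)$ to $(f(b),i,q)$. If that point does not exist, then $q=0$, and we use a sufficiently small positive rational instead. This gives the required embedding. For the second assertion, compare with $\mathcal A[\emptyset,\dots,\emptyset]$.

(b) In the Ehrenfeucht–Fraïssé game, answer $(a,i,q)$ by $(b,i,q)$, where $b$ is the answer to $a$ in the game between $(\mathcal A,\bar V)$ and $(\mathcal B,\bar V')$.

(c) In a fixed enumeration of pairs of variables, find the first $(z,v)$ such that the data contain $Fib_i(z,v)$ and no formula $z'\lhd z$. Output $v$, or a default variable if there is no such pair. ∎

### 3.3. The theories

The cores of our models have two parts. The first carries the linkage. The second prevents the scientist from evading the linkage by conjecturing something irrelevant to it.

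Given $\Lambda$, let $\mathcal N_\Lambda$ be the standard model of arithmetic, in relational form, expanded by
$$A(n,m)\iff a_n(m)=1,\qquad B(n,m)\iff b_n(m)=1.$$
A *description* of $\Lambda$ is a set $\Gamma$ of sentences true in $\mathcal N_\Lambda$ that includes Robinson's arithmetic $\mathsf Q$ and decides $A(n,m)$ and $B(n,m)$ for all standard $n,m$. Listing these facts gives a description that is uniformly computable from $\Lambda$. If $\Lambda$ is recursive, a finite description can be found effectively: add to $\mathsf Q$ definitions of $A$ and $B$ by formulas that represent them in $\mathsf Q$.

Fix a description $\Gamma$. Let $\mathcal G$ range over all structures for the vocabulary of $\mathcal N_\Lambda$ augmented by binary relations $Dom$, $Lev$ and $Lab$. For $a\in\mathcal G$, let $\mathcal N_a$ be the structure for the vocabulary of $\mathcal N_\Lambda$ induced on $\{u:Dom(a,u)\}$.

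(11) DEFINITION:

- (a) A point $a$ is *proper* if $\mathcal N_a\models\Gamma$ and $Lev(a,u)$ holds for exactly one $u\in\mathcal N_a$, called the *level* of $a$. We identify the standard elements of $\mathcal N_a$ with natural numbers. The *label* of $a$ is the sequence $x\in 2^N$ with $x(m)=1$ iff $Lab(a,m)$.
- (b) A point $a$ is a *$j$-pole* if $\mathcal N_a$ contains a zero $u_0$ and a successor $u_1$ of $u_0$ such that $Lev(a,u_0)$ holds and both $Lab(a,u_0)$ and $Lab(a,u_1)$ have truth value $j$.
- (c) Proper points $a,b$ are *adjacent* if $\mathcal N_a=\mathcal N_b$ and, possibly after exchanging $a$ and $b$, one of the following holds:
  - i. the level of $b$ is the successor of that of $a$, and $Lab(a,m)\leftrightarrow Lab(b,m)$ for all $m\in\mathcal N_a$;
  - ii. they have the same level $u$, and $Lab(a,m)\leftrightarrow A(u,m)$ and $Lab(b,m)\leftrightarrow B(u,m)$ for all $m\in\mathcal N_a$.
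- (d) For $V\subseteq\mathcal G$, the pair $(\mathcal G,V)$ is *lawful* if $V$ is nonempty, its members are proper, and its distinct members are adjacent. A lawful pair is *$j$-polar* if every member of $V$ is a $j$-pole.

Being a $j$-pole is an existential property. A proper point has it just in case its level is $0$ and its label begins with $jj$.

(12) DEFINITION: A *dial* is a triple $(\mathcal H,X,W)$ of the following kind.

- (a) $\mathcal H$ is a linear order with a first point, in which every point has an immediate successor and every point but the first has an immediate predecessor. It carries relations for "first" and "next". We identify its initial segment of type $\omega$ with $N$, and call those points *standard*.
- (b) $X\subseteq\mathcal H$ is either empty or *alternating*: it contains $0$ and exactly one of any two consecutive points.
- (c) $W\subseteq\mathcal H$ has one or two members.

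The dial is *idle* if $W$ is $\{0\}$ or $\{1\}$. It is *narrow* if $W$ has the form $\{p\}$ or $\{p,p+2\}$. It has *parity* $0$ if $W\subseteq X$, and *parity* $1$ if $X\ne\emptyset$ and $W\cap X=\emptyset$.

(13) LEMMA: For every dial and every $m$, there is a dial $(\omega,X',W')$ that is $\equiv_m$ to it.

*Proof.* The theory of the orders in (12a) is complete. If $X$ is alternating, then $(X,<)$ is another such order, and $(\mathcal H,X)$ results from it by doubling each point. So $(\mathcal H,X)$ is elementarily equivalent to $(\omega,X')$, where $X'$ is empty or the set of even numbers. The rank $m$ theory of the dial is expressed by one formula about the at most two members of $W$. Its existential closure holds in $(\omega,X')$, and the witnesses give $W'$. ∎

Let $\mathcal G\oplus\mathcal H$ be the disjoint union, with disjoint vocabularies and a predicate marking $\mathcal G$. This operation preserves $\preceq$ and $\equiv_m$. We abbreviate $(\mathcal G\oplus\mathcal H)[V,X,W]$ as $\langle\mathcal G,V;\mathcal H,X,W\rangle$.

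(14) DEFINITION: $T_\Gamma$ axiomatizes the structures $\langle\mathcal G,V;\mathcal H,X,W\rangle$ in which $V\subseteq\mathcal G$, the triple $(\mathcal H,X,W)$ is a dial, and either the dial is idle or all of the following hold:

- (a) $(\mathcal G,V)$ is lawful;
- (b) if $(\mathcal G,V)$ is $j$-polar, then the dial has parity $j$;
- (c) if the dial is not narrow, then $(\mathcal G,V)$ is $0$-polar or $1$-polar.

For $j=0,1$, the sentence $\theta_j$ says: either $W=\{j\}$, or the dial is not idle and some member of $V$ is not a $(1-j)$-pole.

The theory $T_\Gamma$ has finitely many fixed axioms, plus one for each $\gamma\in\Gamma$. The latter says that, unless the dial is idle, $\mathcal N_a\models\gamma$ for all $a\in V$. So $T_\Gamma$ is finite if $\Gamma$ is. The sentences $\theta_0$ and $\theta_1$ do not depend on $\Gamma$.

## 4. The cost of order independence, and corollaries

(15) THEOREM: There is a computable scientist $\Psi_0$, and an effective assignment of a sentence $\tau_R$ to each recursive tree $R$, such that for every $\mathbf P$ with $\{\theta_0,\theta_1\}\subseteq\mathbf P\subseteq\mathcal L_{sen}$:

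- (a) $\Psi_0$ **P**-extends $\tau_R$;
- (b) for every oracle $D$, some $D$-computable scientist uniformly **P**-extends $\tau_R$ if and only if $D'$ computes a member of $Y_R$.

The proof rests on two lemmas. In both, $\Gamma$ is any description of any linkage $\Lambda$, and **P** contains $\theta_0$ and $\theta_1$.

### 4.1. From rules to scientists

(16) LEMMA: Every rule $h$ computes a scientist $\Psi_h$, not depending on $\Gamma$ or **P**, that **P**-extends $T_\Gamma$. If $h$ solves $\Lambda$, then $\Psi_h$ does so uniformly.

*Proof.* The *value* of a proper point with label $x$ is $\hat h(x)$ if its level is standard, and $0$ otherwise. A proper $j$-pole has value $j$.

Using (10c), $\Psi_h$ keeps a candidate $p$ for a member of $W$ and a candidate $a$ for a member of $V$. It conjectures $\theta_j$, with $j$ given by the first applicable clause below. All searches are bounded by the length of the data.

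- If the data exhibit $n$ "next" steps from the first point to $p$, then $j=n\bmod2$.
- If the data exhibit a standard level for $a$, by a successor chain from zero in $\mathcal N_a$, then $j=h(s)$. Here $s$ is the longest initial segment of the label of $a$ that the data exhibit.
- Otherwise $j=0$.

Consider an environment for a model of $T_\Gamma$. The candidate $p$ settles on a member of $W$.

Suppose that $p$ is standard, with $p\equiv j\pmod 2$. Then $\Psi_h$ converges to $\theta_j$. If the dial is idle, then $W=\{j\}$. If not, then $(\mathcal G,V)$ is lawful. It is not $(1-j)$-polar, by (14b), since the dial does not have parity $1-j$. Either way $\theta_j$ is true.

Suppose that $p$ is nonstandard. Then the dial is not idle, so $a$ settles on a proper point, of value $j$ say. The scientist converges to $\theta_j$, which is true because $a$ is not a $(1-j)$-pole.

Replacing $W$ by $\{1-j\}$ gives a model of $T_\Gamma$ that falsifies $\theta_j$. By (10a) it has the same existential theory. So the limit $\theta_j$ is interesting.

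Now let $h$ solve $\Lambda$. Adjacent points then have the same value. In case i their labels agree, and their levels are both standard or both nonstandard. In case ii, either the common level is nonstandard, or it is some $n\in N$ and the labels are $a_n$ and $b_n$. Hence the limit does not depend on which $a\in V$ is found.

Nor does it depend on which $p\in W$ is found. If the dial is narrow, the members of $W$ are all nonstandard, or all standard and congruent modulo $2$. If it is not narrow, then for some $j$ the pair $(\mathcal G,V)$ is $j$-polar and the dial has parity $j$. In that case standard and nonstandard choices of $p$ both lead to $\theta_j$. ∎

### 4.2. From scientists to rules

We give the set of scientists the product topology, counting "undefined" as one more discrete value.

(17) LEMMA: If $\Psi$ uniformly **P**-extends $T_\Gamma$, then every oracle that computes $\Psi$ and $\Lambda$ computes a solution of $\Lambda$. A solution is also given by a fixed Borel function of $(\Psi,\Lambda)$.

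*Proof.* We use (5) and (10a) throughout. Call $\mathcal G$ *rich* if every finite structure for its vocabulary embeds in it.

*Step 1. For each $j\in\{0,1\}$, $\Psi$ has a single value $\eta_j$ on all models $\langle\mathcal G,V;\omega,X,W\rangle$ of $T_\Gamma$ in which $\mathcal G$ is rich and $W$ contains some $p\equiv j\pmod 2$.*

If the dial is idle, then $W=\{j\}$. Otherwise replace $W$ successively by
$$\{p\},\ \{p-2,p\},\ \{p-2\},\ \dots,\ \{j\}.$$
The new dials are narrow, and they retain the parity of the original dial if it had one. So the resulting structures are models of $T_\Gamma$. Consecutive ones are $\preceq$-comparable, so the value of $\Psi$ does not change. Once $W=\{j\}$, we may also replace $V$ and $X$ by $\emptyset$.

It remains to remove the dependence on $\mathcal G$. By (2b), fix a rich $\mathcal E$ that is existentially closed among all structures for its vocabulary. Since $\mathcal G$ is rich, (2a) gives an elementary extension $\mathcal G^+$ of $\mathcal G$ containing a copy of $\mathcal E$. Then $\mathcal G\preceq\mathcal G^+\succeq\mathcal E$. So the value in question is
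$$\eta_j=\Psi[\langle\mathcal E,\emptyset;\omega,\emptyset,\{j\}\rangle].$$

*Step 2. $\eta_0\ne\eta_1$.*

The sentence $\eta_0$ is interesting in $\langle\mathcal E,\emptyset;\omega,\emptyset,\{0\}\rangle$. So it fails in some model $\langle\mathcal G,V;\mathcal H,X,W\rangle$ of $T_\Gamma$ that satisfies the existential theory of that structure. In particular $\mathcal G$ is rich.

Use (13) to replace the dial by an $\equiv_m$ dial on $\omega$, and call the result $\mathcal U$. For large $m$, this preserves whether the dial is idle, narrow, or of a given parity, so $\mathcal U\models T_\Gamma$. For large $m$ we also have $\mathcal U\models\neg\eta_0$, by (10b). Now $\Psi[\mathcal U]$ is true in $\mathcal U$, and by Step 1 it is $\eta_0$ or $\eta_1$. Hence $\eta_0\neq\eta_1$.

*Step 3. $\Psi$ induces a classification of lawful pairs.*

Let $\mathcal H^*$ have order type $\omega+\mathbb Z$, and fix a nonstandard point $p^*$. Note that $\omega\preceq\mathcal H^*$. Let $X_j$ be the alternating set for which $(\mathcal H^*,X_j,\{p^*\})$ has parity $j$.

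For lawful $(\mathcal G,V)$, call $X\in\{\emptyset,X_0,X_1\}$ *admissible* if $\langle\mathcal G,V;\mathcal H^*,X,\{p^*\}\rangle\models T_\Gamma$. If the pair is $j$-polar, only $X_j$ is admissible. If it is not polar, all three are, and $\emptyset$ is included in the other two. So $\Psi$ has the same value for all admissible $X$. Call this value $f(\mathcal G,V)$. It has two properties.

(i) If $(\mathcal G,V)$ and $(\mathcal G',V')$ are lawful, $\mathcal G\preceq\mathcal G'$, and $V\subseteq V'$, then $f(\mathcal G,V)=f(\mathcal G',V')$. Indeed, if the larger pair is $j$-polar then so is the smaller, because being a $j$-pole is existential. So any $X$ admissible for the smaller pair is admissible for the larger.

(ii) If $\mathcal G$ is rich and $(\mathcal G,V)$ is $j$-polar, then $f(\mathcal G,V)=\eta_j$. This follows from Step 1, since
$$\langle\mathcal G,V;\mathcal H^*,X_j,\{p^*\}\rangle\preceq\langle\mathcal G,V;\mathcal H^*,X_j,\{j,p^*\}\rangle\succeq\langle\mathcal G,V;\omega,X_j\cap N,\{j\}\rangle$$
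and all three structures are models of $T_\Gamma$.

*Step 4. The classification respects $\Lambda$.*

Add to $\mathcal N_\Lambda$ a point $[x,n]$ for every eventually zero $x\in2^N$ and every $n\in N$. Define $Dom$, $Lev$ and $Lab$ so that $\mathcal N_{[x,n]}=\mathcal N_\Lambda$ and $[x,n]$ has level $n$ and label $x$, with no other new atomic facts. Let $\mathcal G_0$ be the disjoint union of this structure with a fixed recursive rich structure.

The points $[x,n]$ and $[x,n+1]$ are adjacent, as are $[a_n,n]$ and $[b_n,n]$. Apply (i) to each such pair and its two singletons. It follows that $F(x)=f(\mathcal G_0,\{[x,n]\})$ does not depend on $n$, and that $F(a_n)=F(b_n)$ for all $n$.

For arbitrary $x\in2^N$, form $\mathcal G_x$ by adding to $\mathcal G_0$, in the same way, one new point $*$ with level $0$ and label $x$. Over any finite set, $*$ can be imitated by a fresh point $[x',0]$. So $\mathcal G_0\preceq\mathcal G_x$. If $x$ is eventually zero, then $*$ is adjacent to $[x,1]$, and (i) gives
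$$f(\mathcal G_x,\{*\})=f(\mathcal G_x,\{*,[x,1]\})=F(x).$$
We may therefore put $F(x)=f(\mathcal G_x,\{*\})$ for all $x$. By (ii), $F(x)=\eta_j$ whenever $x$ begins with $jj$.

*Step 5. The classification is given by a rule.*

The set $X_{x(0)}$ is admissible for $(\mathcal G_x,\{*\})$. The diagram of the corresponding model is uniformly computable from $x$ and $\Lambda$. By padding with a trivial identity, we obtain an environment $e_x$ for this model whose first $t$ entries are uniformly computable from $x|t$ and $\Lambda$. On $e_x$, the scientist converges to $F(x)$.

Let $h(x|t)=0$ if $\Psi$ has value $\eta_0$ on those $t$ entries, and $h(x|t)=1$ otherwise. Then $\hat h(x)$ exists, and it is $0$ just in case $F(x)=\eta_0$. By Steps 2 and 4, $h$ is a rule that solves $\Lambda$. Since $\eta_0$ is the limit of $\Psi$ on $e_{0^\infty}$, the rule is a Borel function of $(\Psi,\Lambda)$. (Use a default value where that limit does not exist.)

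If $\Psi$ is a partial $D$-computable function, use instead its value on the longest initial segment of those $t$ entries on which it halts within $t$ steps, if there is one. The limits are unchanged, and $h$ is now computable from $D$ and $\Lambda$. ∎

*Proof of Theorem (15).* Let $\Gamma$ be the finite description of $\Lambda_R$, and let $\tau_R$ be the conjunction of $T_\Gamma$. For (a), apply (16) to the rule that returns the first bit of its argument. For (b), one direction follows from (8b) and (16), and the other from (17) and (8a). ∎

### 4.3. Corollaries

The statement "$\Psi$ uniformly **P**-extends $T$" is $\Pi^1_1$ in $(\Psi,T,\mathbf P)$. It imposes an arithmetical condition on all countable structures, taken with their satisfaction relations, assignments and environments. The same holds without "uniformly".

(18) COROLLARY: The set of uniformly extendable sentences is $\Sigma^1_2$-complete under many-one reductions. So is the set of uniformly $\{\theta_0,\theta_1\}$-extendable sentences.

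*Proof.* Both sets are $\Sigma^1_2$ by the preceding remark. Every $\Sigma^1_2$ set of numbers has the form $\{n:Y_{R_n}\ne\emptyset\}$ for a recursive sequence of trees $R_n$. Every scientist is computable from some oracle, so (15b) shows that $n\mapsto\tau_{R_n}$ is a reduction. ∎

(19) COROLLARY:

- (a) If $T$ and **P** are recursively enumerable and $T$ is uniformly **P**-extendable, then some $\Delta^1_2$ scientist uniformly **P**-extends $T$.
- (b) For every $\Delta^1_2$ oracle $D$, there is a uniformly extendable sentence that no $D$-computable scientist extends uniformly.

*Proof.* (a) By the Novikov–Kondô–Addison basis theorem, every nonempty $\Pi^1_1$ class has a $\Delta^1_2$ member.

(b) The set $D''$ is $\Delta^1_2$, so $\{D''\}$ is a $\Sigma^1_2$ class. Hence there is a nonempty $\Pi^1_1$ class $Y_R$ all of whose members have the form $D''\oplus w$. None of them is computable from $D'$. Apply (15b). ∎

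In particular, even for single axioms, no machine with a $\Delta^1_2$ oracle is a universal uniform method. For a concrete illustration, take $Y_R$ to be the $\Pi^1_1$ class of codes for countable well-founded models of ZFC.

(20) COROLLARY: There is a sentence, extended by a computable scientist, that is uniformly extendable if and only if ZFC has a transitive model.

### 4.4. Methods that are not machines

One might give up computability and ask only for a well-behaved assignment of scientists to problems. A *method* is a function $\Phi$ from pairs $(T,\mathbf P)$ to scientists, where sets of sentences carry the Cantor topology. Call $\Phi$ *universal for uniform extension* if $\Phi(T,\mathbf P)$ uniformly **P**-extends $T$ whenever some scientist does. A function is *universally measurable* if it is measurable for the completion of every Borel probability measure.

(21) THEOREM: No Borel method is universal for uniform extension. Some universally measurable method is universal for uniform extension if and only if every $\boldsymbol\Sigma^1_2$ set of reals is Lebesgue measurable.

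*Proof.* Let $\Phi$ be universal, and let $E_0,E_1$ be disjoint $\boldsymbol\Sigma^1_2$ subsets of $2^N$. Write $E_j=\{z:\exists w\,(z,w)\in K_j\}$, with $K_j\subseteq 2^N\times2^N$ coanalytic. There are trees $R_z$, depending continuously on $z$, such that
$$Y_{R_z}=\{j^\frown w: j\in\{0,1\},\ (z,w)\in K_j\}.$$
Given $z$, form $\Lambda_{R_z}$ and its description $\Gamma_z$, and apply $\Phi$ to $(T_{\Gamma_z},\mathcal L_{sen})$. Then apply the Borel operations of (17) and (8a), with a default value where they fail, and take the first bit of the result.

If $z\in E_j$, then $T_{\Gamma_z}$ is uniformly extendable by (8b) and (16). So the result lies in $Y_{R_z}$, and its first bit is $j$. Thus $E_0$ and $E_1$ are separated by a set that is Borel if $\Phi$ is Borel, and universally measurable if $\Phi$ is universally measurable. Since some disjoint coanalytic sets have no Borel separation, $\Phi$ is not Borel.

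Suppose that $\Phi$ is universally measurable, and let $E\subseteq2^N$ be $\boldsymbol\Sigma^1_2$. We apply the classical Fubini argument for prewellorderings, with $\mu$ the fair-coin measure. After removing a Borel subset of maximal measure, we may assume that every measurable subset of $E$ is null. It suffices to show that $E$ is null.

Write $E$ as the projection of a coanalytic set $K$, and take a $\boldsymbol\Pi^1_1$-norm $\varphi:K\to\omega_1$. For $z\in E$, put $\rho(z)=\min\{\varphi(z,w):(z,w)\in K\}$. For each countable $\xi$, the set $\{z\in E:\rho(z)\le\xi\}$ is analytic, hence null. The disjoint sets
$$\{(z,z')\in E^2:\rho(z)\le\rho(z')\}\quad\text{and}\quad\{(z,z')\in E^2:\rho(z')<\rho(z)\}$$
are $\boldsymbol\Sigma^1_2$. For the first, the condition is that $z'\in E$ and that for some $(z,w)\in K$ no $(z',w')\in K$ has smaller norm. By the definition of a norm, the clause following "for some" is coanalytic in $(z,w,z')$. The second set is treated similarly. So some measurable $C$ includes the first set and misses the second.

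Let $H\supseteq E$ be a Borel set of least measure. For each $z\in E$, the vertical section $C_z$ includes all of $E$ but a null set. When $C_z$ is measurable, it therefore includes almost all of $H$. The set of $z$ for which $C_z$ includes almost all of $H$ is measurable, and it includes almost all of $E$, hence almost all of $H$. By Fubini's theorem, $H^2\setminus C$ is null. The same argument with horizontal sections of the complement shows that $H^2\cap C$ is null. So $\mu(H)=0$.

Conversely, suppose that all $\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable. By the isomorphism theorem for measures, they are universally measurable. Kondô's theorem uniformizes the coanalytic relation "$\Psi$ uniformly **P**-extends $T$" by a partial function of $(T,\mathbf P)$ with coanalytic graph. Its domain and its preimages of Borel sets are $\boldsymbol\Sigma^1_2$. Extending it by a constant gives a universally measurable method that is universal for uniform extension. ∎

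The condition in (21) fails in Gödel's constructible universe. It holds under Martin's axiom with the negation of the continuum hypothesis (Martin & Solovay, 1970). So if ZFC is consistent, it does not decide whether such a method exists.

## 5. Extension without order independence

For comparison, we determine the complexity of feasibility when (1) is dropped. The upper bound uses Theorem 18 of OSW: there is an oracle machine $M$ such that $M^{T,\mathbf P}$ **P**-extends $T$ whenever $T$ is **P**-extendable.

(22) THEOREM: The set of extendable sentences is $\Pi^1_1$-complete.

*Proof.* A sentence is extendable just in case $M$ extends it, and this is a $\Pi^1_1$ condition.

For hardness, fix a recursive sequence of binary trees $U_k\subseteq2^{<N}$ such that the set of $k$ for which $U_k$ has no path with infinitely many 1s is $\Pi^1_1$-complete. Such trees are obtained from trees on $N$ by coding each entry $n$ as $0^n1$.

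Code binary strings by numbers at least as large as their lengths. Let the formulas $Out(k,s)$ and $Bit_i(s,m)$ represent in $\mathsf Q$ the relations "$s$ codes a string outside $U_k$" and "entry $m$ of the string coded by $s$ is $i$". With new unary predicates $Idx$ and $Z$, let $\beta_0$ be the conjunction of $\mathsf Q$ and
$$\forall k\,\forall s\,\Big[Idx(k)\wedge Out(k,s)\to\exists m\le s\,\big((Bit_0(s,m)\wedge Z(m))\vee(Bit_1(s,m)\wedge\neg Z(m))\big)\Big].$$
If $Idx(k)$ holds of a standard $k$ in a model of $\beta_0$, then the standard part of $Z$ is a path through $U_k$. By adding relation symbols for its subformulas, we may take $\beta_0$ to be $\forall\exists$.

Let $\beta$ say that a predicate $Num$ carries a model of $\beta_0$, and that for each $w\notin Num$ the set $\{u\in Num:Cut(w,u)\}$ contains zero and is closed under successor. This sentence is also $\forall\exists$. Call $u\in Num$ *exposed* if $\neg Cut(w,u)$ for some $w\notin Num$. Standard numbers are never exposed.

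Let $\chi_k$ axiomatize the structures $\mathcal A[V,V']$ such that:

- $\mathcal A\models\beta$, and $Idx$ holds of the standard number $k$;
- $V\cup V'=Num$;
- $V$ is closed under predecessor, and contains every number that is in $Z$ or exposed.

Suppose that $U_k$ has no path with infinitely many 1s. In any model of $\chi_k$, choose a standard $n$ above all standard members of $Z$. At least one of the $\exists\forall$ sentences "$n\in V$" and "$n\in V'$" is true. Replacing $(V,V')$ by $(Num\setminus\{n,n+1,\dots\},Num)$ falsifies the first, and replacing it by $(Num,\emptyset)$ falsifies the second. Both replacements give models of $\chi_k$ with the same existential theory. So in every model some $\exists\forall$ sentence is interesting.

Now list all pairs $(\exists\bar x\,\psi(\bar x),\bar v)$, where $\psi$ is universal and $\bar v$ is a tuple of variables. Discard a pair once the data refute $\psi(\bar v)$, or once the data and $\chi_k$ imply its sentence. Conjecture the sentence of the first remaining pair. A pair survives forever just in case $\psi(\bar v)$ is true and its sentence is interesting. So this scientist extends $\chi_k$.

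Suppose instead that $U_k$ has a path with infinitely many 1s. Take the standard model with this path as $Z$ and with $Idx=\{k\}$, and extend it to an existentially closed model $\mathcal A$ of $\beta$. Adding a new $w$ whose cut is the set of standard numbers gives another model of $\beta$. So every nonstandard number is already exposed in $\mathcal A$. Put $\mathcal S=\mathcal A[Num,\emptyset]$, a model of $\chi_k$.

Assume that $\Psi$ extends $\chi_k$, and take $\theta$ for $\mathcal S$ as in (4). Then $\theta$ is interesting in $\mathcal S$. Let $\mathcal U\models\{\chi_k\}\cup Th_\exists(\mathcal S)$. By (2a), $\mathcal U$ has an elementary extension isomorphic to some $\mathcal B[V,V']$ with $\mathcal A\subseteq\mathcal B$, and hence $\mathcal A\preceq\mathcal B$.

Every number of $\mathcal A$ lies in $V$: the nonstandard ones are exposed, and each standard one precedes a standard member of $Z$. By (10a), $\mathcal S\preceq\mathcal B[V,V']$. So $\Psi$ converges to $\theta$ on an environment for $\mathcal B[V,V']$. Hence $\theta$ is true there, and in $\mathcal U$.

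We have shown that $\{\chi_k\}\cup Th_\exists(\mathcal S)\models\theta$, a contradiction. So $\chi_k$ is not extendable. ∎

## 6. Conclusion

OSW imagine a database that wishes to know its prospects before it begins an investigation. When its knowledge is a single axiom of $\mathcal L$, the difficulty of finding out depends sharply on what it counts as success. If it aims to detect the truth value of a given sentence, feasibility is recursively enumerable, by the characterization in Osherson, Stob and Weinstein (1991). If it aims to discover some new truth, feasibility is $\Pi^1_1$-complete, yet one machine succeeds in every feasible case. If it aims to discover the same truth under every presentation of the data, feasibility is $\Sigma^1_2$-complete, and no $\Delta^1_2$ oracle gives it a universal method.

The proofs indicate the source of the last difference. An ordinary scientist needs only a reason for its hypothesis in the world at hand, and compactness reduces such reasons to finite derivations. An order-independent scientist must also coordinate its choices across all worlds connected by $\preceq$, while still converging in each. Lemma (8) shows that this coordination can be as hard as finding a member of an arbitrary $\Pi^1_1$ class.
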